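# On the Rate of Learning a Discrete Memoryless Channel: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tope and Morris construct probably approximately correct (PAC) lower bounds on the mutual information and capacity of a discrete memoryless channel from $N$ input-output pairs. For fixed alphabets and confidence, they state that these bounds converge at rate $O(\sqrt{\log(\log(N))\log(N)/N})$. We give a short, self-contained proof based on one exponential moment and one scalar derivative. For their bounds, unchanged, it yields the faster rate $O(\sqrt{\log\log\log(N)/N})$. With smaller sublevel-sets it yields $O(1/\sqrt N)$. The mutual information result assumes independent and identically distributed (i.i.d.) pairs. The capacity rates assume probing without feedback, with every input receiving at least a fixed fraction of the probes.

---

A code for an unknown channel has to be designed from measurements. Suppose Alice sends $N$ symbols through a discrete memoryless channel (DMC) and Bob records what arrives. They list every channel that explains their record well, and they trust only the rate of the worst channel on the list. Two things must be shown: the list probably contains the true channel, and all channels on the list carry nearly the same information.

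Let $\mathcal X$ and $\mathcal Y$ be the finite input and output alphabets, each with at least two letters. The channel law is $\underline{\mathbf w}=[\mathbf w_x]_{x\in\mathcal X}$, where $\mathbf w_x$ is the probability mass function (pmf) of the output given input $x$. An input pmf $\mathbf u$ induces the joint pmf $q_{x,y}=u_xw_{y|x}$ and the output pmf $\mathbf v=\sum_xu_x\mathbf w_x$. We write $H$ for entropy and $D$ for Kullback-Leibler (KL) divergence, both in nats, with $0\cdot\infty=0$. The mutual information satisfies

$$I(\mathbf u,\underline{\mathbf w})=H(\mathbf u)+H(\mathbf v)-H(\mathbf q)=H(\mathbf v)-\sum_xu_xH(\mathbf w_x),\tag{1}$$

and, for every pmf $\mathbf v'$ on $\mathcal Y$,

$$\sum_xu_xD(\mathbf w_x\|\mathbf v')=I(\mathbf u,\underline{\mathbf w})+D(\mathbf v\|\mathbf v').\tag{2}$$

Beyond these identities, the main proof needs only two facts about $D$: the chain rule, and that passing to marginals cannot increase it [4, Ch. 2].

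Let $N_x$ count the pairs with input $x$, and let $\hat{\mathbf u}$, $\hat{\mathbf v}$, $\hat{\mathbf w}_x$ and $\hat{\mathbf q}$ be the empirical pmfs. Following [1], the candidate generators of an empirical pmf $\hat{\mathbf p}$ form the sublevel-set

$$\Gamma^{\rm rev}_\xi(\hat{\mathbf p})\triangleq\{\mathbf p':D(\hat{\mathbf p}\|\mathbf p')\le\xi\}.\tag{3}$$

For $n$ samples, $k$ letters and failure probability $\delta$, the size used in [1, Eq. 17] is

$$\xi^{\rm loglog}(n,k,\delta)\triangleq\frac1n\Big[\tfrac12\ln(2k)+\tfrac32\ln\tfrac2\delta+k\ln\big(\log_2\log_2n+\kappa_1\sqrt k+\log_2(24k)+2\big)\Big],\tag{4}$$

where $\kappa_1=2\sqrt{24}(1+\sqrt2)$. We read the iterated logarithm as $0$ when $n=1$.

The main result of [1] is that minimizing over these sets gives lower bounds on mutual information and capacity that hold with probability at least $1-\delta$ and fall short by $O(\sqrt{\log(\log(N))\log(N)/N})$. We prove this without using any lemma of [1]–[3].

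Section I credits earlier work. Section II shows that the sublevel-sets contain the true pmfs with high probability. Sections III and IV treat mutual information and capacity. Section V collects the rates, and Section VI concludes.

## I. PREVIOUS WORK

Tope and Morris [1] import the size in Eq. 4 from [3], where it is derived from multinomial halfspace bounds. They then pass from KL divergence to the $L_1$ norm by Pinsker's inequality, and from there to entropy. Stefani, Huber, Jardin and Sticht [5] had earlier used the $L_1$ norm and the three entropies of Eq. 1 to obtain confidence intervals for mutual information.

Entropy is not Lipschitz in the $L_1$ norm, so this route gives a gap of order $\sqrt\xi\log(1/\xi)$. At the size in Eq. 4, that expression has order at least $\log(N)/\sqrt N$, so it does not by itself reach the rate stated in [1]. The abstract of the earlier paper [2] announces $O(\sqrt{\log(\log(N))/N})$ for the capacity bound, while [1] lists that rate as future work. We have seen only the abstracts of [2] and [3]. Other approaches to learning a DMC appear in [6] and [7].

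Agrawal [8] proved that $\mathbb E\,e^{\lambda nD(\hat{\mathbf p}\|\mathbf p)}\le(1-\lambda)^{-(k-1)}$ for $0\le\lambda<1$. He reduces to two letters by the chain rule, as Mardia et al. [9] did for moments, and settles that case through a polynomial identity. He also remarks that Hoeffding's inequality gives a weaker binary bound simply. Theorem II.1 follows his reduction and this remark. It is not new, and its role here is that the weaker constant already suffices for Eq. 4.

Sekatski et al. [10] showed that von Neumann entropy is Lipschitz in angular distance, and [11], [12] treat conditional entropies. The principle of working with square roots of probabilities is due to that line of work. The proof in [11] integrates along a great circle and builds a concave majorant of $\ln^2$. For pmfs, Theorem III.1 replaces both steps with a bound on one scalar derivative.

One could assemble a proof from [8] and [10], although we have not seen this done. The argument below avoids the harder steps of that route. It also dispenses with the halfspace construction and the $L_1$ estimates behind [1].

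## II. A SUBLEVEL-SET BOUND

Call a size function $\xi(n,k,\delta)$ *valid* if $n\,\xi(n,k,\delta)$ is nondecreasing in $n$ and

$$\mathbb P\{D(\hat{\mathbf p}\|\mathbf p)>\xi(n,k,\delta)\}\le\delta\tag{5}$$

whenever $\delta\in(0,1)$ and $\hat{\mathbf p}$ is the empirical pmf of $n\ge1$ i.i.d. draws from a pmf $\mathbf p$ on $k$ letters. Define

$$\xi^{\rm const}(n,k,\delta)\triangleq\frac{3}{2n}\ln\frac{5^{k-1}}{\delta}.\tag{6}$$

**Theorem II.1** *Exponential Moment Bound* (after [8])

*Let $\hat{\mathbf p}$ be the empirical pmf of $n$ i.i.d. draws from a pmf $\mathbf p$ on $k$ letters, and put $Z=nD(\hat{\mathbf p}\|\mathbf p)$, with $Z=0$ if $n=0$. Then*

$$\mathbb E\,e^{2Z/3}\le5^{k-1}.\tag{7}$$

*Consequently, $\xi^{\rm const}$ and $\xi^{\rm loglog}$ are valid.*

*Proof.* Discard letters of probability zero. The cases $k=1$ and $n=0$ are trivial.

For $k=2$ we use Chernoff's argument. Fix $t>0$, and let $a$ be the least attainable value of $\hat p_1$ above $p_1$ for which $Z>t$, if there is one. The likelihood ratio of the sample under $(a,1-a)$ against $\mathbf p$ has mean one and is nondecreasing in $\hat p_1$. At $\hat p_1=a$ it equals $e^Z>e^t$. Markov's inequality therefore gives $\mathbb P\{Z>t,\ \hat p_1>p_1\}\le e^{-t}$. The same holds for the other letter, so $\mathbb P\{Z>t\}\le2e^{-t}$ and

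$$\mathbb E\,e^{2Z/3}\le1+\int_0^\infty\tfrac23e^{2t/3}\cdot2e^{-t}\,dt=5.$$

For $k>2$, let $m$ count the draws other than the first letter. Let $\mathbf p'$ and $\hat{\mathbf p}'$ be $\mathbf p$ and $\hat{\mathbf p}$ conditioned on the other $k-1$ letters. The chain rule gives

$$Z=nD\big((\hat p_1,1-\hat p_1)\,\|\,(p_1,1-p_1)\big)+mD(\hat{\mathbf p}'\|\mathbf p').$$

Given $m$, the first term is fixed, and $\hat{\mathbf p}'$ is the empirical pmf of $m$ i.i.d. draws from $\mathbf p'$. By induction, the second term contributes a factor of at most $5^{k-2}$ to the conditional expectation of $e^{2Z/3}$. Averaging over $m$ contributes at most $5$, by the binary case. This proves Eq. 7.

Markov's inequality turns Eq. 7 into Eq. 5 for $\xi^{\rm const}$. Since $\kappa_1>23>5^{3/2}$, we have $\xi^{\rm loglog}\ge\xi^{\rm const}$. For both sizes, $n\xi$ is clearly nondecreasing in $n$. $\square$

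## III. THE PAC BOUND ON MUTUAL INFORMATION

The function $t\ln t$ has an unbounded derivative on $(0,1]$, but $t^2\ln t^2$ does not. We therefore compare entropies through square roots.

**Theorem III.1** *Entropy Difference Bound* (cf. [10])

*For any pmfs $\mathbf p$ and $\mathbf p'$ on $k$ letters,*

$$|H(\mathbf p)-H(\mathbf p')|\le\ln(5k)\sqrt{D(\mathbf p\|\mathbf p')}.\tag{8}$$

*Proof.* Put $a_i=\sqrt{p_i}$ and $b_i=\sqrt{p'_i}$, so that $\mathbf a$ and $\mathbf b$ are unit vectors. From $\ln s\le s-1$,

$$D(\mathbf p\|\mathbf p')=-2\sum_{i:\,a_i>0}a_i^2\ln\frac{b_i}{a_i}\ \ge\ 2-2\sum_ia_ib_i=\|\mathbf a-\mathbf b\|_2^2.$$

Let $g(t)=t^2\ln t^2+(\frac12\ln k-1)t^2$, with $g(0)=0$. The quadratic term cancels in the sum

$$\sum_i\big(g(b_i)-g(a_i)\big)=H(\mathbf p)-H(\mathbf p').$$

With $s=t\sqrt k$, we have

$$g'(t)=t\ln k+4t\ln t=-t\ln k+\frac4{\sqrt k}\,s\ln s.$$

On $(0,1]$, the first form is at most $t\ln k$. The second is at least $-t\ln k-4/(e\sqrt k)$, because $s\ln s\ge-1/e$. Integrating the resulting bound on $|g'|$ between $a_i$ and $b_i$ gives

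$$|H(\mathbf p)-H(\mathbf p')|\le\sum_i|a_i-b_i|\Big(\frac{a_i+b_i}2\ln k+\frac4{e\sqrt k}\Big).$$

The vector of factors in parentheses has Euclidean norm at most $\ln k+4/e\le\ln(5k)$. The Cauchy-Schwarz inequality completes the proof. $\square$

Now fix a valid size function and $\delta\in(0,1)$. As in [1], set $\delta_1=\delta/(|\mathcal X|+2)$ and

$$\xi_u=\xi(N,|\mathcal X|,\delta_1),\qquad\xi_v=\xi(N,|\mathcal Y|,\delta_1),\qquad\xi_x=\xi(N_x,|\mathcal Y|,\delta_1).$$

Call $(\mathbf u',\underline{\mathbf w}',\mathbf v')$ *feasible* if $\mathbf u'\in\Gamma^{\rm rev}_{\xi_u}(\hat{\mathbf u})$, $\mathbf v'\in\Gamma^{\rm rev}_{\xi_v}(\hat{\mathbf v})$, and $\mathbf w'_x\in\Gamma^{\rm rev}_{\xi_x}(\hat{\mathbf w}_x)$ for every $x$ with $N_x>0$. The lower bound of [1, Eq. 9] is

$$I_L\triangleq\min_{\text{feasible}}\ \sum_xu'_xD(\mathbf w'_x\|\mathbf v').\tag{9}$$

**Theorem III.2** *Mutual Information Bound*

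*Suppose the $N$ pairs are i.i.d., with any input pmf $\mathbf u$ and any channel law $\underline{\mathbf w}$. With probability at least $1-\delta$,*

$$0\le I(\mathbf u,\underline{\mathbf w})-I_L\le6\ln(5|\mathcal X||\mathcal Y|)\sqrt{\bar\xi},\qquad\text{where }\bar\xi\triangleq\xi_u+|\mathcal X|\,\xi_v.\tag{10}$$

*Proof.* Given the inputs, the outputs for input $x$ are $N_x$ i.i.d. draws from $\mathbf w_x$. By Eq. 5 and a union bound over at most $|\mathcal X|+2$ sets, the true triple $(\mathbf u,\underline{\mathbf w},\mathbf v)$ is feasible with probability at least $1-\delta$. Assume that it is. By Eq. 2 its objective value is $I(\mathbf u,\underline{\mathbf w})$, which proves the left inequality.

Take any feasible triple, and let $\mathbf q'$ be the joint pmf of $(\mathbf u',\underline{\mathbf w}')$. Validity gives $N_x\xi_x\le N\xi_v$, so the chain rule yields

$$D(\hat{\mathbf q}\|\mathbf q')=D(\hat{\mathbf u}\|\mathbf u')+\sum_{x:\,N_x>0}\frac{N_x}{N}D(\hat{\mathbf w}_x\|\mathbf w'_x)\le\bar\xi.$$

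The same bound holds for both marginals of $\hat{\mathbf q}$ and $\mathbf q'$. Let $\hat I$ be the mutual information of $\hat{\mathbf q}$. Applying Theorem III.1 to the three entropies in Eq. 1 gives

$$|I(\mathbf u',\underline{\mathbf w}')-\hat I|\le3\ln(5|\mathcal X||\mathcal Y|)\sqrt{\bar\xi}.$$

This holds for the true triple as well. Hence every feasible triple satisfies

$$I(\mathbf u',\underline{\mathbf w}')\ge I(\mathbf u,\underline{\mathbf w})-6\ln(5|\mathcal X||\mathcal Y|)\sqrt{\bar\xi}.$$

By Eq. 2, its objective value is at least $I(\mathbf u',\underline{\mathbf w}')$. Minimizing proves the right inequality. $\square$

For fixed alphabets and $\delta$, Eq. 4 is $O(\log\log\log(n)/n)$. With $\xi^{\rm loglog}$ the gap is therefore $O(\sqrt{\log\log\log(N)/N})$, uniformly in $\mathbf u$ and $\underline{\mathbf w}$. This implies the rate stated in [1].

## IV. THE PAC BOUND ON CHANNEL CAPACITY

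Now Alice chooses the probes without feedback and uses every input at least once. By conditioning, we may regard her input sequence as fixed. Take a valid size function, $\delta\in(0,1)$, and any $0<\delta_1\le\delta/|\mathcal X|$, such as the choice in Section III. With $\xi_x=\xi(N_x,|\mathcal Y|,\delta_1)$, the compound channel is $\Gamma=\prod_x\Gamma^{\rm rev}_{\xi_x}(\hat{\mathbf w}_x)$.

The assured rate for a codebook pmf $\mathbf u$ and the capacity bound of [1] are

$$R_L(\mathbf u)\triangleq\min_{\underline{\mathbf w}'\in\Gamma}I(\mathbf u,\underline{\mathbf w}'),\qquad C_L\triangleq\min_{\underline{\mathbf w}'\in\Gamma}\max_{\mathbf u}I(\mathbf u,\underline{\mathbf w}').\tag{11}$$

Let $\mathbf u^*$ maximize $R_L$, and let $C=\max_{\mathbf u}I(\mathbf u,\underline{\mathbf w})$ be the true capacity. Define

$$\Delta(\mathbf u)\triangleq4\ln(5|\mathcal Y|)\Big(\sum_xu_x\xi_x\Big)^{1/2}.\tag{12}$$

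**Theorem IV.1** *Channel Capacity Bound*

*Suppose the probes are chosen without feedback and every $N_x\ge1$. With probability at least $1-\delta$, simultaneously for all $\mathbf u$,*

$$R_L(\mathbf u)\le I(\mathbf u,\underline{\mathbf w})\le R_L(\mathbf u)+\Delta(\mathbf u),\tag{13}$$

*and moreover*

$$R_L(\mathbf u^*)\le C_L\le C\le R_L(\mathbf u^*)+\max_{\mathbf u}\Delta(\mathbf u).\tag{14}$$

*Proof.* By Eq. 5 and a union bound, $\underline{\mathbf w}\in\Gamma$ with probability at least $1-\delta$. This event does not involve $\mathbf u$. On it, $R_L(\mathbf u)\le I(\mathbf u,\underline{\mathbf w})$ and $C_L\le C$.

Fix $\mathbf u$ and $\underline{\mathbf w}'\in\Gamma$. By the chain rule, the divergence of the joint pmf of $(\mathbf u,\underline{\hat{\mathbf w}})$ from that of $(\mathbf u,\underline{\mathbf w}')$ is at most $\sum_xu_x\xi_x$. By Theorem III.1, their output entropies differ by at most $\Delta(\mathbf u)/4$. The same theorem and the concavity of the square root give

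$$\sum_xu_x|H(\hat{\mathbf w}_x)-H(\mathbf w'_x)|\le\ln(5|\mathcal Y|)\sum_xu_x\sqrt{\xi_x}\le\Delta(\mathbf u)/4.$$

The second form in Eq. 1 now shows that $|I(\mathbf u,\underline{\mathbf w}')-I(\mathbf u,\underline{\hat{\mathbf w}})|\le\Delta(\mathbf u)/2$. Applying this to the true channel and to the minimizer defining $R_L(\mathbf u)$ proves Eq. 13.

Maximizing Eq. 13 over $\mathbf u$ gives the last inequality of Eq. 14. The first holds because a max-min never exceeds the corresponding min-max. $\square$

Under equal probing $\Delta$ is constant, and Eq. 14 is the bracket $R_L(\mathbf u^*)\le C\le R_U(\mathbf u^*)$ of [1], with $R_U=R_L+\Delta$.

More generally, suppose $N_x\ge cN$ for all $x$, where $c>0$ is fixed. Validity gives $\xi_x\le\xi(N,|\mathcal Y|,\delta_1)/c$. For fixed alphabets and $\delta_1$, the gaps in Eqs. 13 and 14 are then $O(\sqrt{\log\log\log(N)/N})$ when $\xi=\xi^{\rm loglog}$. This implies the rate stated in [1] and completes the proof of its main result.

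## V. RESULTS

The table lists the rates given by Theorems III.2 and IV.1 for fixed alphabets and confidence, with $N_x\ge cN$ in the capacity case. The first row uses the Sanov size $\xi^{\log}=(k\ln(n+1)+\ln(1/\delta))/n$, which is valid by the method of types [4, Thm. 11.2.1].

| Size | Rate stated in [1] | Rate proved here |
|---|---|---|
| $\xi^{\log}$ | $\log(N)/\sqrt N$ | $\sqrt{\log(N)/N}$ |
| $\xi^{\rm loglog}$ | $\sqrt{\log(\log(N))\log(N)/N}$ | $\sqrt{\log\log\log(N)/N}$ |
| $\xi^{\rm const}$ | not considered | $1/\sqrt N$ |

The shorter proof also gives good constants. Under equal probing, put $\epsilon=2\sqrt{2\xi_x}$. The explicit gap in [1, Eqs. 29 and 39] is $2\epsilon\ln(|\mathcal Y|/\epsilon)$ nats. Eq. 12 equals $\sqrt2\,\epsilon\ln(5|\mathcal Y|)$, which is smaller whenever $\epsilon\le1/5$.

The last row cannot be improved in general, by Le Cam's standard two-point argument. Take uniform inputs and binary symmetric channels with crossover probabilities $1/4$ and $1/4+\eta$, where $\eta=1/(12\sqrt N)$. Their mutual informations, which equal their capacities, differ by at least $\eta\ln2$. Bounding KL divergence by $\chi^2$ divergence shows that the law of the sample under the noisier channel has divergence at most $16N\eta^2/3=1/27$ from its law under the cleaner one. By Pinsker's inequality, their total variation distance is below $1/6$.

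Now let $\delta\le1/3$, and take any lower bound that holds with probability at least $1-\delta$ on every channel. On the noisier channel, it is at most that channel's capacity with probability at least $2/3$. On the cleaner channel, the same event has probability above $1/2$, and on that event the bound falls short by at least $\ln2/(12\sqrt N)$.

## VI. CONCLUSIONS AND FUTURE WORK

The convergence theorem of Tope and Morris follows from two elementary estimates. The scaled empirical divergence has an exponential moment bounded independently of the sample size, and entropy differences are at most a multiple of the square root of the divergence. Avoiding the $L_1$ norm shortens the proof and removes the factor $\sqrt{\log(N)}$ that [1] hoped to remove.

Our theorems concern the optimal values in Eqs. 9 and 11, and we have not analyzed the iterative algorithms that [1] uses to compute them. Probing with feedback is also left open here. It would require a version of Theorem II.1 that holds for all sample sizes at once, after which the deterministic steps of Section IV would apply unchanged.
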